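# The number of moments needed for dimension reduction in normal polynomial regressions

Claude

*Autonomous unpublished manuscript*

**Summary.** Yin and Cook proposed reducing the dimension of a regression through the first $k$ conditional moments of the response, and finding directions from the covariances between the predictors and the first $k$ powers of the response. We study how large $k$ must be, in the population and in the worst case, when the predictors are normal and the response is a polynomial of degree $D$ in $n$ normal variables. For $D\geqslant3$ and $n\geqslant4$, order $D^{\Theta(n)}$ is necessary and sufficient for the covariances to span the target of sliced inverse regression. The same holds for the central $k$th-moment subspace to reach the central subspace, when the response is such a polynomial in normal errors with coefficients depending on the predictors. In an explicit cubic regression with $p$ predictors, the first $k$ covariances find exactly $\min\{p,\lfloor\log_2(k+1)\rfloor\}$ directions, whereas $p+1$ suitably placed slices find all of them. The upper bound, $(36D)^{2n}$, holds for all values of the coefficients.

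*Keywords*: Central subspaces; Covariance subspaces; Lower bounds; Moment problem; Sliced inverse regression

## 1. Introduction

An analyst who summarizes a regression by a few moments of the response would like to know whether further moments could reveal further directions. Yin and Cook (2002) gave a framework for this question. They introduced the central $k$th-moment subspace (CKMS), which increases with $k$ inside the central subspace. They also introduced the covariance subspace, the target of their $\mathrm{cov}_k$ method, which increases with $k$ inside the target of sliced inverse regression (SIR). If the response takes $k+1$ values, the covariance subspace is complete at order $k$. For a continuous response they stated limiting results without a stopping point, although in both of their population examples $k=2$ is enough.

We ask how far the limits can be replaced by a finite order when the response is a polynomial of degree $D$ in $n$ normal variables. Section 2 specifies one such model for each of the two sequences of subspaces. For $D\geqslant 3$ and $n\geqslant2$, we prove that the least order $k$ which works throughout either model satisfies

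$$(D-1)^{\lfloor n/2\rfloor-1}\ \leqslant\ k\ \leqslant\ (36D)^{2n}.\tag{1}$$

Thus exponentially many moments can be needed even for cubic regressions, and our examples are the worst possible up to a constant factor in the exponent. For quadratic regressions the order is at most linear in $n$.

Section 3 gives the lower bounds and Section 4 the upper bound. Section 5 compares powers with slices, and Section 6 examines the assumptions. Proofs are collected in Appendix A.

All statements concern population quantities, and all moments are taken to be finite. We write $\mathbf e_j$ for the $j$th coordinate vector, and $c$ and $C$ for positive constants that may change from line to line.

## 2. Moment and covariance subspaces

### 2.1. Definitions

Let $Y$ be a scalar response and $\mathbf Z$ a standardized $p\times1$ predictor. The column space of $\boldsymbol\eta$ is a *dimension reduction subspace* (DRS) if the law of $Y|\mathbf Z$ depends only on $\boldsymbol\eta^{\mathrm T}\mathbf Z$. It is a *$k$th-moment DRS* if this is true of $E(Y^j|\mathbf Z)$ for $j\leqslant k$. The intersections of these two families are the central subspace $\mathcal S_{Y|\mathbf Z}$ and the CKMS $\mathcal S^{(k)}_{Y|\mathbf Z}$. Both exist for normal predictors (Cook, 1998; Yin and Cook, 2002).

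The *inverse mean subspace* $\mathcal S_{E(\mathbf Z|Y)}$, the target of SIR (Li, 1991), is the column space of $\mathrm{var}\{E(\mathbf Z|Y)\}$. It contains the covariance subspace

$$\mathcal S^{(k)}_{\rm cov}=\mathrm{span}\{E(Y\mathbf Z),\ldots,E(Y^k\mathbf Z)\}.$$

In the next two definitions $\mathbf Z\sim N_p(0,I)$ and $p$ is arbitrary.

*Definition 1.* Consider the regressions

$$Y=P(\boldsymbol\gamma^{\mathrm T}\mathbf Z,\boldsymbol\varepsilon)+\varepsilon_0,\tag{2}$$

where $\boldsymbol\gamma$ has $d\leqslant n$ orthonormal columns, $\boldsymbol\varepsilon\sim N_{n-d}(0,I)$, and $P$ is a real polynomial of degree at most $D$. The variables $\mathbf Z$, $\boldsymbol\varepsilon$ and $\varepsilon_0$ are independent, and $\varepsilon_0$ need not be normal. Let $k_{\rm cov}(n,D)$ be the least $k$ such that $\mathcal S^{(k)}_{\rm cov}=\mathcal S_{E(\mathbf Z|Y)}$ in all these regressions.

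*Definition 2.* Consider the regressions

$$Y=P_{\mathbf Z}(\boldsymbol\varepsilon),\tag{3}$$

where $\boldsymbol\varepsilon\sim N_n(0,I)$ is independent of $\mathbf Z$, and $P_{\mathbf z}$ is a real polynomial of degree at most $D$ whose coefficients are measurable functions of $\mathbf z$. Let $k_{\rm mom}(n,D)$ be the least $k$ such that $\mathcal S^{(k)}_{Y|\mathbf Z}=\mathcal S_{Y|\mathbf Z}$ in all these regressions.

Model (2) with $d=n$ is the usual polynomial multiple-index model. Model (3) with $n=D=1$ is the normal location–scale model.

### 2.2. Earlier work

Moments in these models are polynomials in the coefficients. Hilbert's basis theorem therefore shows that finitely many moment identities imply all the others, as in Belkin and Sinha (2010). That argument supplies no numerical bound. Nor does it pass from moments to distributions, which matters here because the cube of a normal variable is not determined by its moments (Berg, 1988).

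For a polynomial link in one normal variable, Lee *et al.* (2024) showed that some power of the response has a non-zero first or second Hermite coefficient. The power is bounded by an unspecified function of the degree. Assaad (2026) recovered a polynomial, up to an orthogonal transformation, from an explicit number of joint moments of its values at correlated normal vectors. Such moments are not determined by the law of a single response.

The closest quantitative result that we know is due to Batenkov and Binyamini (2015). For univariate polynomials on a finite interval, they showed that the first non-zero moment $\int P^kq$, if there is one, has $k\leqslant2+\deg q+3(\deg P-1)^2$. We follow them in bounding the order of a zero of a generating function by means of a differential equation. Their equation is Fuchsian. Ours comes from an integral in several variables and can have an irregular singularity at the point of interest.

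Our exponential examples adapt a device from invariant theory: a chain of torus weights whose relations are exponentially long (see Derksen and Makam (2020), section 3).

## 3. Lower bounds

Let $D\geqslant3$, $b=D-1$ and $K_j=1+b+\ldots+b^{j-1}$. Let $w_1,\ldots,w_m$ be complex variables whose $2m$ real and imaginary parts are independent standard normal variables. Both exponential examples are built from

$$U_m=\mathrm{Re}\Big(w_1+\sum_{j=2}^m\bar w_{j-1}^{\,b}\,w_j\Big),$$

a polynomial of degree at most $D$.

### 3.1. Covariance subspaces

*Proposition 1.* Put $w_j=Z_j+\mathrm i\varepsilon_j$ and $Y=U_p$. Then $\mathcal S_{E(\mathbf Z|Y)}=\mathcal S_{Y|\mathbf Z}=\mathbb R^p$, but

$$\mathcal S^{(k)}_{\rm cov}=\mathrm{span}\{\mathbf e_j:\ j\leqslant p,\ K_j\leqslant k\}.$$

The formula for $\mathcal S^{(k)}_{\rm cov}$ remains valid if $\varepsilon_1,\ldots,\varepsilon_p$ are appended to the predictors and an independent error is added to $Y$.

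The last statement places the lower bound within the ordinary multiple-index model with additive errors.

#### 3.1.1. Example 1

For $D=3$ the regression is

$$Y=Z_1+\sum_{j=2}^p\{(Z_{j-1}^2-\varepsilon_{j-1}^2)Z_j+2Z_{j-1}\varepsilon_{j-1}\varepsilon_j\}.$$

Its mean function is $Z_1+\sum_{j\geqslant2}(Z_{j-1}^2-1)Z_j$, so already $\mathcal S^{(1)}_{Y|\mathbf Z}=\mathbb R^p$. No direction is hidden from inverse regression by symmetry. Nevertheless the covariances acquire new directions only at $k=1,3,7,15,\ldots$. With ten predictors, the last direction appears at $k=1023$.

### 3.2. Central $k$th-moment subspaces

A similar delay can occur in the conditional moments themselves.

*Proposition 2.* Let $w_1,\ldots,w_m$ be independent of $\mathbf Z$, and put

$$Y=U_m+\mathrm{Re}\{\exp(\mathrm iZ_1)\,\bar w_m^{D}\}.$$

Then $\mathcal S^{(k)}_{Y|\mathbf Z}=\{0\}$ for $k\leqslant DK_m$, and $\mathcal S^{(k)}_{Y|\mathbf Z}=\mathcal S_{Y|\mathbf Z}=\mathrm{span}(\mathbf e_1)$ for $k>DK_m$.

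### 3.3. High and low degrees

For fixed $n$ and large $D$, a topological argument gives a stronger bound.

*Proposition 3.* For $n\geqslant1$ and $D\geqslant4$, both $k_{\rm cov}(n,D)$ and $k_{\rm mom}(n,D)$ are at least $\frac12\binom{n+D-4}{n}$.

At the other end, 3 is the least degree that permits exponential growth in $n$.

*Proposition 4.* For $n\geqslant1$, $k_{\rm cov}(n,2)=n$ and $k_{\rm mom}(n,2)\leqslant4n+1$.

## 4. An upper bound

Both upper bounds come from one comparison result. It allows polynomial weights and some densities other than the normal.

*Proposition 5.* Let $n\geqslant1$ and $D\geqslant2$. For $i=1,2$, let $P_i$ and $V_i$ be real polynomials on $\mathbb R^n$ of degree at most $D$, with $V_i(x)\geqslant c\|x\|^2-C$. Let $Q_i$ be a real polynomial of degree at most $8nD$, and let $\mathbf X_i$ have density proportional to $\exp(-V_i)$. If

$$E[Q_1(\mathbf X_1)\,g\{P_1(\mathbf X_1)\}]=E[Q_2(\mathbf X_2)\,g\{P_2(\mathbf X_2)\}]\tag{4}$$

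holds for $g(y)=y^k$, $0\leqslant k\leqslant(36D)^{2n}$, then it holds for every bounded measurable $g$.

No genericity of the coefficients is assumed, and the laws of the $P_i(\mathbf X_i)$ need not be determined by their moments. Together with Section 3, this gives our main conclusion.

*Proposition 6.* For $n\geqslant1$ and $D\geqslant2$, both $k_{\rm cov}(n,D)$ and $k_{\rm mom}(n,D)$ are at most $(36D)^{2n}$. For $n\geqslant2$ and $D\geqslant3$, both satisfy inequalities (1). In particular, for $n\geqslant4$ and $D\geqslant3$ their logarithms lie between two positive absolute multiples of $n\log D$.

## 5. Connection between powers and slices

In any regression, the vectors $E\{\mathbf Z\,1(Y\leqslant y)\}$, $y\in\mathbb R$, span $\mathcal S_{E(\mathbf Z|Y)}$. If that subspace has dimension $d$, some $d$ of these vectors form a basis. Hence SIR with $d+1$ suitably placed slices recovers it in the population.

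Yin and Cook (2002), section 5, suggested viewing the number of slices as a counterpart of the covariance order. Their proposition 4(a) makes this exact for powers of the sliced response. For powers of the original response the two quantities can be exponentially far apart: example 1 needs $p+1$ slices but $2^p-1$ powers. The cut points here may depend on the regression.

Proposition 5 also applies to higher inverse moments. Let $\mathbf X\sim N_n(0,I)$, $\deg P\leqslant D$ and $\deg Q\leqslant8nD$, with $D\geqslant2$. If $E\{Q(\mathbf X)|P(\mathbf X)\}$ is not almost surely 0, then $E\{Q(\mathbf X)P(\mathbf X)^k\}\neq0$ for some $k\leqslant(36D)^{2n}$. For $n=1$, this bounds the power in the result of Lee *et al.* (2024) by $1296D^2$.

## 6. Discussion

### 6.1. Assumptions

The $\mathrm{cov}_k$ method is justified under a linearity condition that holds for all elliptical predictors. The upper bound cannot be extended that far.

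*Proposition 7.* For every $k$ there are a bounded, standardized, spherically distributed $\mathbf Z\in\mathbb R^2$ and a number $a$ such that $Y=Z_1(\|\mathbf Z\|^2-a)$ has $\mathcal S^{(k)}_{\rm cov}=\{0\}\neq\mathcal S_{E(\mathbf Z|Y)}$.

Some restriction on the response is also needed, even with a normal predictor. Following a classical example of Stieltjes, let $Y$ have density proportional to $\exp(-y^{1/4})$ on $[0,\infty)$. Then $E\{Y^k\sin(Y^{1/4})\}=0$ for all $k\geqslant0$, because $(1-\mathrm i)^{4k+4}$ is real. Let $S=\pm1$ have conditional mean $\sin(Y^{1/4})$ given $Y$, and put $Z=S|N|$ for an independent standard normal $N$.

Then $Z$ is standard normal and $E(Z|Y)$ is continuous and not identically 0, yet $E(Y^kZ)=0$ for every $k$. The limit statement in proposition 4(b) of Yin and Cook (2002) therefore needs an additional condition for unbounded responses. We do not use that statement.

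### 6.2. What is not determined

We have not found the best constant in the exponent. For fixed $n$, propositions 3 and 6 place the required order between constant multiples of $D^n$ and $D^{2n}$. Also, our results concern exact equality of population subspaces. They do not bound the smallest non-zero singular value of a kernel matrix, so they do not give sample sizes.

## Appendix A: Justifications

### A.1. Propositions 1 and 2

Write $w_j=|w_j|\exp(\mathrm i\phi_j)$, and set $\psi_1=\phi_1$ and $\psi_j=\phi_j-b\phi_{j-1}$. This change of angles is unimodular. The $\psi_j$ are therefore independent, uniform modulo $2\pi$ and independent of the moduli. Moreover

$$\phi_j=\sum_{l\leqslant j}b^{j-l}\psi_l,\qquad U_m=\sum_lR_l\cos\psi_l,$$

where the $R_l$ are monomials in the moduli.

For an integer $a$, $E\{\exp(\mathrm ia\psi_l)\cos^h\psi_l\}$ is real. It is 0 for $h<|a|$ and equals $2^{-h}$ for $h=|a|$. Let $R$ be any monomial in the moduli. The multinomial expansion shows that

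$$E\{R\exp(\mathrm ia\phi_j)U_m^k\}\ \text{ is real, is 0 for }k<|a|K_j,\text{ and is positive for }k=|a|K_j.\tag{5}$$

Take $a=1$ and $R=|w_j|$. In proposition 1, the $j$th coordinate of $E(Y^k\mathbf Z)$ is then first non-zero at $k=K_j$. The vectors with $k=K_1,\ldots,K_p$ form a triangular basis, which proves the formula. It also gives $\mathbb R^p=\mathcal S_{E(\mathbf Z|Y)}\subseteq\mathcal S_{Y|\mathbf Z}$, the inclusion holding for normal predictors (Li, 1991).

Reality in statement (5) gives $E(\varepsilon_jY^k)=0$. Adding an independent error changes the sequence of covariances by a unit triangular transformation. This proves the last assertion of proposition 1.

In proposition 2, $Y=U_m+|w_m|^D\cos(Z_1-D\phi_m)$. The coefficient of $\exp(\mathrm ilZ_1)$ in $E(Y^k|\mathbf Z)$ is a linear combination of

$$E\{|w_m|^{Dh}\exp(-\mathrm ilD\phi_m)U_m^{k-h}\},\qquad |l|\leqslant h\leqslant k.$$

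By statement (5) it vanishes unless $k\geqslant|l|(1+DK_m)$. So the conditional moments up to order $DK_m$ are constant. At the next order only $h=1$ contributes to $l=\pm1$, and the moment is a constant plus a positive multiple of $\cos Z_1$. Since the law of $Y|\mathbf Z$ depends only on $Z_1$, proposition 2 follows.

### A.2. Proposition 3

Let $\mathbf X\sim N_n(0,I)$. Suppose that $P$ is a proper polynomial with non-degenerate critical points, and let $Q$ be a polynomial. The signed measure $A\mapsto E[Q(\mathbf X)1\{P(\mathbf X)\in A\}]$ has a smooth density away from the critical values. It has no smooth density near a critical value attained at a single critical point at which $Q\ne0$. Indeed, by stationary phase, a smooth localization at that point has a Fourier transform of exact order $|t|^{-n/2}$, and the rest is smooth near that value.

Put $D'=2\lfloor D/2\rfloor$, and let $T$ be the Chebyshev polynomial of degree $D'$. For small $\tau_0>0$, set $h(x)=T(x)+\tau_0x^2$ and $\tilde h(x)=T(x)+\tau_0x$. Each has $D'-1$ non-degenerate real critical points. The critical values of $\tilde h$ are distinct, and those of $h$ coincide only at opposite points.

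Let $P_0(x)=h(x_1)+\sum_{i\geqslant2}c_i\tilde h(x_i)$ with generic $c_i>0$. Its critical points form a grid $\Gamma$. Its values on $\Gamma$ coincide only under the reflection $x_1\mapsto-x_1$.

Let $W$ be the space of polynomials of degree at most $D'-2$ that are odd in $x_1$. Counting monomials gives

$$\dim W\geqslant\tfrac12\binom{n+D'-3}{n}\geqslant\tfrac12\binom{n+D-4}{n}.$$

No non-zero member of $W$ vanishes on $\Gamma$, so $\max_\Gamma|q|\geqslant c$ on the unit sphere of $W$. For small $\tau>0$, uniformly on this sphere, $P_0\pm\tau q$ is proper. It has one non-degenerate critical point near each $x\in\Gamma$, with value $P_0(x)\pm\tau q(x)+O(\tau^2)$, and no other critical points.

Fix $k<\dim W$ and a sufficiently small $\tau$. The map

$$q\mapsto\big(E[X_1\{(P_0+\tau q)(\mathbf X)\}^j]\big)_{j=1}^k$$

is odd. By the Borsuk–Ulam theorem it vanishes at some unit $q$. Choose $x\in\Gamma$ with $|q(x)|\geqslant c$. Then $x_1\neq0$, and the perturbation separates the critical value at $x$ from that at its reflection. The signed measure with weight $x_1$ is consequently non-zero. For $\mathbf Z=\mathbf X$ and $Y=(P_0+\tau q)(\mathbf Z)$, the vector $\mathbf e_1$ is orthogonal to $\mathcal S^{(k)}_{\rm cov}$ but not to $\mathcal S_{E(\mathbf Z|Y)}$. Thus $k_{\rm cov}\geqslant\dim W$.

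For $k_{\rm mom}$, replace $h$ by $\tilde h$ in $P_0$, so that all the critical values are distinct. Apply the Borsuk–Ulam theorem to the differences between the first $k$ moments of $(P_0+\tau q)(\mathbf X)$ and those of $(P_0-\tau q)(\mathbf X)$. At a zero, these moments agree. The laws differ because their densities have different singular points. The regression $Y=P_0(\boldsymbol\varepsilon)+\tau\,\mathrm{sgn}(Z_1)q(\boldsymbol\varepsilon)$ then has $\mathcal S^{(k)}_{Y|\mathbf Z}=\{0\}\neq\mathcal S_{Y|\mathbf Z}$.

### A.3. Proposition 4

For $P(x)=a+\beta^{\mathrm T}x+x^{\mathrm T}Ax/2$ with $A$ symmetric, $\mathbf X\sim N_n(0,I)$ and small $t$,

$$E\{\mathbf X\mathrm e^{tP(\mathbf X)}\}=t(I-tA)^{-1}\beta\,E\{\mathrm e^{tP(\mathbf X)}\}.$$

The first $k$ covariances therefore span the same space as $\beta,A\beta,\ldots,A^{k-1}\beta$. This space stabilizes by $k=n$. It does not stabilize earlier if $A$ is diagonal with distinct entries and $\beta=(1,\ldots,1)^{\mathrm T}$.

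After diagonalizing $A$, the derivative of $\log E\{\mathrm e^{tP(\mathbf X)}\}$ is

$$a+\sum_{i=1}^n\Big\{\frac{\lambda_i}{2(1-t\lambda_i)}+\frac{\beta_i^2(2t-t^2\lambda_i)}{2(1-t\lambda_i)^2}\Big\}.$$

The difference of two such functions has a numerator of degree at most $4n$. It vanishes identically if the first $4n+1$ moments agree.

In both cases the transforms converge near 0 and so determine the measures. The reductions in Section A.5 now give the assertions for models (2) and (3).

### A.4. Proposition 5

Absorb the normalizing constants into the $Q_i$. Let $\mu$ be the image of $Q_1\mathrm e^{-V_1}\mathrm dx$ under $P_1$ minus the image of $Q_2\mathrm e^{-V_2}\mathrm dx$ under $P_2$. Sections A.4.1 and A.4.2 show that all moments of $\mu$ vanish. Sections A.4.3 and A.4.4 then show that $\mu=0$.

#### A.4.1. Degrees in integration by parts

The following lemma is in the spirit of the comparison of Hodge and pole order filtrations by Deligne and Dimca (1990). Its proof uses the logarithmic complexes of Yu (2014).

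*Lemma 1.* Let $\Xi$ be a reduced hypersurface in complex projective space $\mathbb P^m$, with complement $U$. Let $f$ be regular on $U$ with a pole of order at most $\delta$ along $\Xi$. Put $\nabla=\mathrm d+\mathrm df\wedge$, acting on regular algebraic forms on $U$.

(a) Modulo $\nabla$-exact forms, every $m$-form equals one with a pole of order at most $1+(\delta+1)m$.

(b) A $\nabla$-exact $m$-form with a pole of order at most $l$, $l\geqslant0$, has a primitive with a pole of order at most $l+1+(\delta+1)(m-1)$.

*Proof.* By resolution of singularities, choose a smooth projective variety $\mathcal X$ and a morphism $\pi:\mathcal X\to\mathbb P^m$ that is an isomorphism over $U$. We may arrange that $B=\mathcal X\setminus U$ has simple normal crossings and that $f$ extends to a morphism to $\mathbb P^1$, with polar divisor $\Delta$. Then $B\leqslant\pi^*\Xi$ and $\Delta\leqslant\delta\pi^*\Xi$. By Serre's comparison theorem we may compute with analytic sheaves.

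For an effective divisor $A$ supported on $B$, let $K(A)$ be the complex with terms $\Omega^j_{\mathcal X}(\log B)(A+j\Delta)$ and differential $\nabla$. Its inclusion in $\Omega^\bullet_{\mathcal X}(*B)$ is a quasi-isomorphism. For $A=0$ this is corollary 1.3 of Yu (2014), and the general case follows from the same two standard observations.

First, the differential of $K(A+\Delta)/K(A)$ is $\mathrm df\wedge$. This quotient is exact because the logarithmic form $\mathrm df/f$ vanishes nowhere along $\Delta$. We may therefore allow arbitrary poles on $\Delta$. Second, let $z=0$ be a component of $B$ outside $\Delta$, and raise its multiplicity in $A$ from $a$ to $a+1$. With $\iota$ denoting contraction by $z\,\partial/\partial z$, the operator $\nabla\iota+\iota\nabla$ acts on the resulting quotient as $-(a+1)$. That quotient is also exact. Passing to the limit proves the claim.

Put $K_l=K(l\pi^*\Xi)$. Since $U$ is affine,

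$$\mathbb H^m(\mathcal X,K_l)=\Omega^m(U)/\nabla\Omega^{m-1}(U).$$

On $\mathbb P^m$, let $C_l$ be the $\nabla$-complex with terms $\Omega^j(N_j\Xi)$, where $N_j=l+1+(\delta+1)j$. Bott's formula gives $H^q\{\mathbb P^m,\Omega^j(k)\}=0$ for $q,k>0$. Hence $\mathbb H^m(\mathbb P^m,C_l)=\Gamma(C_l^m)/\nabla\Gamma(C_l^{m-1})$, where $\Gamma$ denotes global sections.

Resolve $K_l$ by smooth Dolbeault forms and $C_l$ by currents. A current of type $(j,q)$ in the latter resolution acts on smooth $(m-j,m-q)$-forms $\psi$ that are locally divisible by the $N_j$th power of an equation for $\Xi$. Up to the usual signs, the differential is the transpose of $\mathrm d-\mathrm df\wedge$. The choice of $N_j$ makes it well defined.

Send a form $\eta$ of type $(j,q)$ in the resolution of $K_l$ to the current

$$\psi\mapsto\int_{\mathcal X}\eta\wedge\pi^*\psi.$$

The poles of $\eta$ are bounded by $(l+1+\delta j)\pi^*\Xi$, so the integrand is smooth on $\mathcal X$. The same is true for test forms of one degree less. Stokes's theorem therefore shows that this is a map of complexes. It induces maps

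$$\tau_l:\Omega^m(U)/\nabla\Omega^{m-1}(U)\longrightarrow\Gamma(C_l^m)/\nabla\Gamma(C_l^{m-1}),$$

which are compatible with increasing $l$.

If $\omega$ has a pole of order at most $l$, then $\pi^*\omega\in\Gamma(K_l^m)$, and the associated current is $\omega$ itself. Thus $\tau_l[\omega]=[\omega]$, which proves (b). Moreover, a representative $\omega_0\in\Gamma(C_0^m)$ of $\tau_0[\omega]$ has the same class as $\omega$ in $C_l$. This proves (a). $\square$

#### A.4.2. From finitely many moments to all moments

We use the iterated lattices of Gérard and Levelt (1973). Step 3 is modelled on the extreme-root argument in Kashiwara's (1976) theory of $b$-functions.

*Step 1: a differential system.* First consider one pair $(P,V)$. Put $f=tP-V$ and $\nabla_i=\partial/\partial x_i+\partial f/\partial x_i$, and define

$$H=\mathbb C(t)[x]\Big/\sum_i\nabla_i\mathbb C(t)[x],\qquad\theta=t\frac{\partial}{\partial t}+tP.$$

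The operator $\theta$ commutes with each $\nabla_i$ and so acts on $H$. For $q\in\mathbb C[x]$ define the formal series

$$\lambda(q)=\sum_{k\geqslant0}\frac{t^k}{k!}\int qP^k\mathrm e^{-V}\mathrm dx,$$

and extend $\lambda$ linearly over $\mathbb C(t)$. Integration by parts shows that $\lambda$ descends to a map $H\to\mathbb C((t))$. It satisfies $\lambda(\theta h)=t\,\mathrm d\lambda(h)/\mathrm dt$.

Apply lemma 1 to affine $n$-space, with $\delta=D$. We may do so over $\mathbb C(t)$, because its algebraic closure is isomorphic to $\mathbb C$ and solvability of linear equations is unaffected by field extension. The form $q\,\mathrm dx$ has pole order $\deg q+n+1$ at infinity. An $(n-1)$-form with pole order at most $l$ has coefficients of degree at most $l-n+1$. We obtain two facts.

(i) Polynomials of degree at most $nD$ span $H$. Thus $\dim H\leqslant r_1=\binom{nD+n}{n}$.

(ii) If $\deg q\leqslant9nD$ and $q=0$ in $H$, then $q=\sum\nabla_iu_i$ with $\deg u_i\leqslant9nD+n+2+D(n-1)\leqslant11nD-D+1$.

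Let $W$ be the image in $H$ of the polynomials in $\mathbb C[x]$ of degree at most $8nD$. Let $O$ be the ring of rational functions regular at $t=0$, and put $L_0=OW$.

Apply lemma 1(a) again, now in the variables $(x,t)\in\mathbb C^n\times\mathbb C^*$ with $\delta=D+1$. The pole bound is $\nu=1+(D+2)(n+1)\leqslant4nD+1$. A form $q\,\mathrm dx\,\mathrm dt/t$ that obeys this bound has $q=t^{1-\nu}h(x,t)$, where $h$ is a polynomial of degree at most $2\nu-n-2\leqslant8nD$. Exact forms correspond to $q=\theta u+\sum\nabla_iu_i$.

By Laurent expansion at 0, every element of $H$ is an element of $L_0$ plus the class of a member of $\mathbb C[x,t,t^{-1}]$. Consequently

$$H=\theta H+t^{-N}L_0,\qquad N=4nD.\tag{6}$$

*Step 2: degrees.* On the projective $t$-line, let $\mathcal L_j$ be the subsheaf of the constant sheaf $H$ generated by $W,\theta W,\ldots,\theta^jW$. It is a globally generated vector bundle of rank $\dim H$. We shall use the fact that a coherent subsheaf of a globally generated bundle on $\mathbb P^1$ has degree at most that of the bundle. This holds because the quotient has non-negative degree.

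Put $r_2=\binom{11nD+n}{n}$. The relations $\nabla_iu$, for monomials $u$ of degree at most $11nD-D+1$, are vectors of length $r_2$ whose entries have degree at most 1 in $t$. A maximal independent set of them, of size $\varrho$, gives an injection $\mathcal O(-1)^\varrho\to\mathcal O^{r_2}$. The cokernel, modulo torsion, is globally generated and has degree at most $\varrho\leqslant r_2$.

By (ii), this bundle contains a copy of the sheaf $\mathcal F\subset H$ generated by the polynomials in $\mathbb C[x]$ of degree at most $9nD$. Hence $\deg\mathcal F\leqslant r_2$. Since $\theta q=tPq$ for $q\in\mathbb C[x]$, the bundle $\mathcal L_1$ lies in the twist of $\mathcal F$ that allows one pole at infinity. So $\deg\mathcal L_1\leqslant r_2+r_1\leqslant2r_2$.

From now on, $H$, $W$, $\theta$ and $\mathcal L_j$ denote direct sums over the two pairs $(P_i,V_i)$, and $\lambda$ is the sum of the two functionals. Equation (6) still holds. We also have $1\leqslant s=\dim H\leqslant2r_1$ and $\deg\mathcal L_1\leqslant4r_2$.

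The vector field $t\,\partial/\partial t$ is regular on all of $\mathbb P^1$. Thus $\theta$ induces $\mathcal O$-linear surjections $\mathcal L_j/\mathcal L_{j-1}\to\mathcal L_{j+1}/\mathcal L_j$, and the increments in degree do not increase. As $\deg\mathcal L_0\geqslant0$,

$$\deg\mathcal L_s\leqslant s\deg\mathcal L_1\leqslant8r_1r_2.\tag{7}$$

*Step 3: exponents at $t=0$.* Let $L_j$ be the stalk of $\mathcal L_j$ at 0. For $\kappa\in\mathbb C$ consider

$$\theta-\kappa:\ L_{s-1}/tL_{s-1}\longrightarrow L_s/tL_s,\tag{8}$$

a linear map between complex spaces of dimension $s$. Let $\Sigma$ be the set of $\kappa$ for which it is singular.

We claim that $\Sigma$ has at most $s$ elements. Otherwise take distinct $\kappa_0,\ldots,\kappa_s\in\Sigma$ and non-zero functionals $\ell_i$ that annihilate the respective images. For $w\in W$ and a polynomial $g$ of degree at most $s$,

$$\ell_i\{g(\theta)w\}=g(\kappa_i)\ell_i(w).$$

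The vectors $g(\theta)w$ span $L_s/tL_s$, so no $\ell_i$ vanishes on $W$. Lagrange interpolation then shows that the $s+1$ functionals are linearly independent. This is impossible.

We next claim that no integer in $\Sigma$ exceeds $N$. Suppose that the largest one is $k>N$. Because $(\theta-k)t^j=t^j\{\theta-(k-j)\}$, the map

$$\theta-k:\ t^jL_{s-1}/t^{j+1}L_{s-1}\longrightarrow t^jL_s/t^{j+1}L_s$$

is injective for every $j<0$. It follows that $(\theta-k)h\in L_s$ implies $h\in L_{s-1}$.

On the other hand, multiplying equation (6) by $t^k$ gives $H=(\theta-k)H+tL_s$. Every element of $L_s$ is therefore congruent modulo $tL_s$ to some $(\theta-k)h$, and necessarily $h\in L_{s-1}$. Thus map (8) is surjective at $k$, a contradiction.

*Step 4: the first non-zero moment.* Put $h_0=(Q_1,-Q_2)\in W$. Then $\lambda(h_0)$ is the exponential generating series of the moments of $\mu$. Suppose that it is not 0.

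Let $M$ be the $\mathbb C(t)$-span of all the $\theta^jh_0$. It is stable under $\theta$ and has a basis $h_0,\ldots,\theta^{m-1}h_0$, with $m\leqslant s$. Let $k_0$ be the least order at $t=0$ of $\lambda(h)$ over $h\in L_s\cap M$.

The coefficient of $t^{k_0}$ in $\lambda$ is a non-zero functional on the target of

$$\theta-k_0:\ (L_{s-1}\cap M)/t(L_{s-1}\cap M)\longrightarrow(L_s\cap M)/t(L_s\cap M),$$

and it annihilates the image. Both spaces have dimension $m$, so this map has a kernel. The two spaces embed in those of map (8). Hence $k_0\in\Sigma$, and $k_0\leqslant N$.

The sections $h_0,\ldots,\theta^{m-1}h_0$ generate a trivial subsheaf of full rank in $\mathcal L_s\cap M$. Its colength is $\deg(\mathcal L_s\cap M)$, which is at most $8r_1r_2$ by inequality (7). Therefore

$$t^{8r_1r_2}(L_s\cap M)\subseteq\sum_{j<m}O\,\theta^jh_0.$$

On the right-hand side, $\lambda$ has order at least that of $\lambda(h_0)$. Using $r_1\leqslant\{\mathrm e(D+1)\}^n$ and $r_2\leqslant\{\mathrm e(11D+1)\}^n$, we conclude that

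$$\mathrm{ord}\,\lambda(h_0)\leqslant4nD+8r_1r_2\leqslant9(12D)^{2n}\leqslant(36D)^{2n}.$$

This contradicts the hypothesis. All moments of $\mu$ therefore vanish.

#### A.4.3. Two lemmas on tails

Sectors are taken on the Riemann surface of the logarithm.

*Lemma 2.* Let $P$, $Q$ and $V$ be real polynomials with $V(x)\geqslant c\|x\|^2-C$. Let $\beta>0$ be rational and $0<A<\pi/(2\beta)$. There is a holomorphic function $G$ of at most polynomial growth on some sector $|y|\geqslant y_0$, $|\arg y|\leqslant A$, such that, for real $y\to\infty$,

$$\int_{P>y}Q\mathrm e^{-V}\mathrm dx=G(y)+O\{\exp(-y^\beta/2)\}.$$

*Proof.* Put $J(y,r)=\int_{P>y,\,V<r}Q\,\mathrm dx$. This is bounded by a polynomial in $|r|$, and it vanishes for $r\leqslant1$ when $y$ is large. The tail integral equals $\int_1^\infty J(y,r)\mathrm e^{-r}\mathrm dr$. It therefore suffices to continue

$$G(y)=\int_1^{y^\beta}J(y,r)\mathrm e^{-r}\mathrm dr.$$

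We use two results in the forms given by Cluckers and Miller (2011), theorems 1.3 and 2.4; they originate with Comte *et al.* (2000) and Lion and Rolin (1997). The first says that parameter integrals of globally subanalytic functions, such as $J$, are polynomials in globally subanalytic functions and logarithms of positive such functions.

The second is the preparation theorem. For large $y$ and any prescribed $\delta>0$, it divides $1<r<y^\beta$, apart from end points, into finitely many intervals. On each interval we can write

$$r=\zeta(y)\pm\rho,\qquad0\leqslant a(y)<\rho<b(y),$$

where either $\zeta=0$ or $\rho\leqslant\delta\zeta$. Each of the subanalytic functions is then a function of $y$, times a rational power of $\rho$, times an analytic unit in bounded arguments $u_i(y)\rho^{q_i}$. Thus $J$ is a finite sum of terms

$$u_0(y)(\log y)^{l'}\rho^{q_0}(\log\rho)^l\,F\{u_1(y)\rho^{q_1},\ldots,u_h(y)\rho^{q_h}\}.\tag{9}$$

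Here the $q_i$ are rational, the arguments of $F$ are bounded, and $F$ is analytic near the closure of their range.

The functions $\zeta$, $a$, $b$ and $u_i$ are subanalytic in one variable, so they have convergent Puiseux expansions at infinity. Each extends to any fixed sector, where it is either identically 0 or asymptotic to its leading monomial. We continue the integral over each interval along a path indexed by $0\leqslant v\leqslant1$.

*Case 1: $a>0$ and $b/a$ is bounded.* Take $\rho=a+(b-a)v$. As $y\to\infty$ in the sector, $\rho/a$ and the arguments of $F$ converge, uniformly in $v$, to their limits for real $y$. So expression (9) is holomorphic in $y$ with polynomial growth, uniformly in $v$.

*Case 2: $a/b\to0$.* Fix a small $\eta>0$. The intervals $(a,a/\eta)$ and $(\eta b,b)$ are empty or covered by case 1. For complex $\rho$ with $|a|/\eta\leqslant|\rho|\leqslant\eta|b|$, each argument of $F$ with $q_i\neq0$ is $O(\eta^{|q_i|})$, by boundedness at the original end points. (If $a=0$, boundedness forces $u_i=0$ whenever $i\geqslant1$ and $q_i<0$.) The arguments with $q_i=0$ converge. For small $\eta$ and large $|y|$, the arguments therefore stay near one point in the closure of the real range, where $F$ is holomorphic.

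If $a>0$, take $\rho=(a/\eta)^{1-v}(\eta b)^v$. Expression (9) is again holomorphic with polynomial growth.

If $a=0$, take $\rho=\eta bv$. With $m$ a common denominator of the exponents, we have $J=\sum_l(\log v)^lJ_l(y,v^{1/m})$. Each $J_l(y,z)$ is holomorphic for $0<|z|\leqslant1$, has at most a pole at $z=0$, and has polynomial growth in $y$ on $|z|=1$. For real $y$, boundedness of $J$ as $v\to0$ excludes the poles. The identity theorem excludes them for complex $y$, and the maximum principle bounds $J_l$ on the whole disc. The powers of $\log v$ are integrable.

It remains to control $\mathrm e^{-r}$. If $\zeta=0$, the end points have positive leading coefficients and leading exponents in $[0,\beta]$. Otherwise $\zeta$ has these properties, and $|\rho|\leqslant2\delta|\zeta|$ on our paths. In either case $|\arg r|\leqslant\beta A+O(\delta)+o(1)$. This is less than $\pi/2$ if $\delta$ was chosen small enough and $|y|$ is large. Hence $|\mathrm e^{-r}|\leqslant1$, and the lemma follows. $\square$

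Say that $F$ has an expansion $\sum b_kt^k$ of *level* $\alpha$ on a set if, on that set,

$$\Big|F(t)-\sum_{k<N}b_kt^k\Big|\leqslant C^NN^{N/\alpha}|t|^N\qquad\text{for all }N\geqslant1.$$

The next lemma is a form of a Tauberian argument from summability theory; see Martinet and Ramis (1991).

*Lemma 3.* Let $0<\alpha<\beta$. Suppose that $F$ is holomorphic for small $|t|$ in an open sector of opening greater than $\pi/\alpha$, and has an expansion of level $\alpha$ on each closed subsector. If $|b_k|\leqslant C^kk^{k/\beta}$ for $k\geqslant1$, then the expansion has level $\beta$ on each ray of the sector, for small $|t|$.

*Proof.* Put $g(u)=\sum b_ku^k/\Gamma(1+k/\alpha)$. The Borel–Laplace theorem (Balser (2000), chapters 5 and 6) gives, for each ray in $t$, a ray in $u$ at an angle less than $\pi/(2\alpha)$ from it. On that ray $|g(u)|\leqslant C\exp(C|u|^\alpha)$, and for small $|t|$

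$$F(t)=t^{-\alpha}\int g(u)\exp\{-(u/t)^\alpha\}\,\mathrm d(u^\alpha).$$

With $\sigma=1/\alpha-1/\beta$, the coefficients of $g$ are $O(C^kk^{-\sigma k})$. We claim that its remainder after $N$ terms is at most

$$C^NN^{-\sigma N}|u|^N\exp(C|u|^\alpha)$$

on the ray. For $|u|\leqslant cN^\sigma$, with $c$ small, sum the tail of the series. For $|u|>cN^\sigma$, bound $g$ and its first $N$ terms separately, using $(N/k)^k\leqslant\mathrm e^N$ and $(|u|/N^\sigma)^k\leqslant C^N(|u|/N^\sigma)^N$ for $k<N$. Inserting the claimed bound into the integral gives $C^NN^{N/\beta}|t|^N$. $\square$

#### A.4.4. From all moments to the measure

Let $T(y)=\mu\{(y,\infty)\}$. Since $\mu$ has total mass 0, we also have $T(y)=-\mu\{(-\infty,y]\}$. Integration by parts shows that all moments of $T$ vanish. We prove by downward induction that

$$|T(y)|\leqslant C\exp(-c|y|^{2/j}),\qquad j=D,D-1,\ldots,2.\tag{10}$$

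The case $j=D$ follows from the growth conditions on $P_i$ and $V_i$.

Assume bound (10) for $j+1$, and put $\alpha=2/(j+1)$ and $\beta=2/j$. Choose

$$\pi(j-1)/4<A<A'<\pi j/4.$$

Lemma 2, applied to $\pm P_i$, gives functions $G_\pm$ of polynomial growth on $|y|\geqslant y_0$, $|\arg y|\leqslant A'$. For real $y\to\infty$ they satisfy

$$T(\pm y)-G_\pm(y)=O\{\exp(-cy^\beta)\}.$$

In particular $G_\pm=O\{\exp(-c|y|^\alpha)\}$ on the positive axis. The two-constants theorem, applied on rectangles of fixed size in $\log y$, extends this bound to $|\arg y|\leqslant A$.

Define $G(y)=G_\pm(|y|)$ for real $y$ with $\pm y>y_0$, and $G(y)=0$ otherwise. Since the moments of $T$ vanish,

$$a_k=\int y^kG(y)\,\mathrm dy=\int y^k\{G(y)-T(y)\}\,\mathrm dy=O(C^kk^{k/\beta}).$$

Consider $S(z)=\int G(y)(z-y)^{-1}\mathrm dy$ in the upper half-plane. Replace each half-line of integration by an arc of $|y|=y_0$ followed by a ray, rotated through an angle of at most $A$. Treating the half-lines separately, we continue $S$ to $|z|>2y_0$, $-A<\arg z<\pi+A$. On closed subsectors the contours can be chosen with $|z-y|\geqslant c|z|$. Expanding the kernel then gives

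$$\Big|S(z)-\sum_{k<N}a_kz^{-k-1}\Big|\leqslant C^NN^{N/\alpha}|z|^{-N-1}.$$

The opening $\pi+2A$ exceeds $\pi/\alpha$. By lemma 3, with $t=1/z$, the same estimate holds with $\beta$ in place of $\alpha$ for large $|z|$ on the two real half-lines.

The transform defined in the lower half-plane obeys the same estimate, with the same coefficients. On the real axis the two transforms differ by $\pm2\pi\mathrm iG$. Therefore $|G(y)|\leqslant C^NN^{N/\beta}|y|^{-N}$ for all $N$ and all sufficiently large $|y|$. Optimizing over $N$ gives $G=O\{\exp(-c|y|^\beta)\}$, which proves bound (10) for $j$.

At $j=2$, the Fourier transform of $T$ is analytic in a strip, and all its derivatives at 0 vanish. Hence $T=0$ and $\mu=0$. This proves proposition 5.

### A.5. Proposition 6

Put $K=(36D)^{2n}$. In model (2), let $\mathbf X=(\boldsymbol\gamma^{\mathrm T}\mathbf Z,\boldsymbol\varepsilon)$ and $U=P(\mathbf X)$. Suppose that $\mathbf v$ is orthogonal to $\mathcal S^{(K)}_{\rm cov}$. Binomial expansion and the independence of $\varepsilon_0$ give $E(\mathbf v^{\mathrm T}\mathbf Z\,U^k)=0$ for $0\leqslant k\leqslant K$.

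Apply proposition 5 with $Q_2=0$ and the linear weight $Q_1(\mathbf X)=E(\mathbf v^{\mathrm T}\mathbf Z|\mathbf X)$. It gives $E(\mathbf v^{\mathrm T}\mathbf Z|U)=0$. Hence $E(\mathbf v^{\mathrm T}\mathbf Z|U,\varepsilon_0)=0$, and so $E(\mathbf v^{\mathrm T}\mathbf Z|Y)=0$. Thus $\mathcal S^{(K)}_{\rm cov}=\mathcal S_{E(\mathbf Z|Y)}$.

In model (3), let $\Phi$ send the coefficients of $P$ to the first $K$ moments of $P(\boldsymbol\varepsilon)$. For bounded continuous $g$, the expectation $E[g\{P(\boldsymbol\varepsilon)\}]$ is continuous in the coefficients. By proposition 5 with $Q_1=Q_2=1$, it is a function of $\Phi$. This function is continuous on the image of each compact ball, and hence is Borel measurable. So $E\{g(Y)|\mathbf Z\}$ is a measurable function of the first $K$ conditional moments. Every $K$th-moment DRS is therefore a DRS, and $\mathcal S^{(K)}_{Y|\mathbf Z}=\mathcal S_{Y|\mathbf Z}$.

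For the lower bounds, use proposition 1 with $p=\lfloor n/2\rfloor$ and proposition 2 with $m=\lfloor n/2\rfloor$, leaving one variable unused if $n$ is odd. The last assertion follows because $\lfloor n/2\rfloor-1\geqslant n/5$ for $n\geqslant4$.

### A.6. Proposition 7

We construct an unstandardized example; rescaling $\mathbf Z$ and $Y$ then gives the stated form. Let $\mathbf Z=R(\cos\phi,\sin\phi)^{\mathrm T}$, with $\phi$ uniform and independent of $R$. Put $Y=R(R^2-1)\cos\phi$.

On $I=[0.1,0.2]$ choose smooth positive solutions $r_\pm(u)$ of $r(r^2-1)=\pm u$. Let $g$ be a non-zero continuous function on $I$ that is orthogonal to all polynomials of degree at most $k$, and let $g_\pm$ be its positive and negative parts. Take the law of $R$ to be proportional to the sum of the images of $g_\pm(u)\,\mathrm du/r_\pm(u)$ under $r_\pm$. Then

$$E(Y^j\mathbf Z)=c\,E(\cos^{j+1}\phi)\Big\{\int_Iu^jg(u)\,\mathrm du\Big\}\mathbf e_1,$$

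both sides being 0 for even $j$. This vanishes for $j\leqslant k$. It is non-zero for some odd $j$, because odd polynomials are dense in the continuous functions on $I$. Hence $\mathbf e_1\in\mathcal S_{E(\mathbf Z|Y)}$.
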